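# Bilinear factorizations subject to monomial equality constraints via comparison of coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sørensen, De Lathauwer and Sidiropoulos studied factorizations $\mathbf X=\mathbf A\mathbf S^T$ in which the $R\ge2$ columns of $\mathbf A$ satisfy monomial equality constraints of a common degree $L\ge2$. They proved that if $\mathbf S$ and a certain matrix of permanents have full column rank, then the factorization is unique and can be computed through an EigenValue Decomposition (EVD). We give a short, self-contained proof under the same hypotheses. Uniqueness is read off from the expansion of the constraints on the range of $\mathbf A$. For exact data and a generic choice of two auxiliary vectors, one linear system gives a matrix whose eigenvectors yield the factors. Neither argument uses Kruskal's permutation lemma, mixed discriminants, symmetric tensors or any theorem on tensor decompositions. The coupled block term and null space versions of the theorem follow from the same expansion.

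*Keywords:* bilinear factorization, monomial, uniqueness, eigenvalue decomposition, canonical polyadic decomposition, block term decomposition.

*2010 MSC:* 15A23, 15A69

## 1. Introduction

A low-rank matrix has many factorizations, but structure in one factor can single out one of them. The standard example is the Canonical Polyadic Decomposition (CPD) of a third-order tensor. In matrix form it reads

$$\mathbf X=\mathbf a_1\mathbf s_1^T+\cdots+\mathbf a_R\mathbf s_R^T=\mathbf A\mathbf S^T\in\mathbb C^{I\times K},\tag{1}$$

where each $\mathbf a_r$ is a vectorized matrix whose $2\times2$ minors vanish. Sørensen, De Lathauwer and Sidiropoulos [1] replaced these minors by arbitrary differences of two monomials of degree $L$,

$$q_n(\mathbf x)=x_{i_{1,n}}\cdots x_{i_{L,n}}-x_{j_{1,n}}\cdots x_{j_{L,n}},\qquad n\in\{1,\dots,N\}.\tag{2}$$

With $\mathbf q=[q_1,\dots,q_N]^T$, the constraints on (1) are $\mathbf q(\mathbf a_r)=\mathbf 0$ for all $r$. For instance, the columns of a binary matrix satisfy $x_i^2x_j-x_ix_j^2=0$.

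The main theorem of [1] says that (1) is unique, and computable through an EVD, when $\mathbf S$ and a matrix $\mathbf G_{\rm MEC}$ have full column rank. The uniqueness proof in [1] writes each constraint as a determinant, expands it in mixed discriminants, and applies Kruskal's permutation lemma [2]. The constructive part passes to symmetric tensors and relies on known results for the CPD of a tensor of order $L+1$.

The shortest earlier route that we know of is through the work of Johnston, Lovitz and Vijayaraghavan [3], which extends De Lathauwer's method [4] to conic varieties. To deduce the theorem in this way, one shows that $\mathbf A$ has full column rank, reduces the problem to finding the zeros of $\mathbf q$ in $\operatorname{range}(\mathbf X)$, and then takes three further steps. The rank condition is converted into the statement that a certain space of symmetric tensors is spanned by the powers $\mathbf a_r^{\otimes L}$ (for $2\times2$ minors, see [5, Lemma 3.1]). That space is shown to contain no other powers, up to scaling [3, Observation 13]. Finally, the powers are extracted from a basis of the space by a tensor decomposition algorithm.

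Our proof dispenses with these three steps. The rank condition says that every monomial of degree $L$ in $d_1,\dots,d_R$, other than the pure powers $d_r^L$, is a linear combination of the polynomials $q_n(\mathbf A\mathbf d)$. Uniqueness and the EVD each follow from this in a few lines, for arbitrary homogeneous constraints of degree $L$.

The contribution is the proof, and its ingredients have precedents. Looking for the structured vectors in $\operatorname{range}(\mathbf X)$, and expanding the constraints in the products $d_rd_s$, are familiar from the CPD [4, 6, 7]. The first idea also underlies [3]. Our identity (5) is [1, Lemma 4.2], with a direct derivation. The matrix that we diagonalize is, up to transposition, a multiplication matrix of the kind introduced for polynomial systems by Auzinger and Stetter [8] and used for the CPD in [9]. No result of these papers is assumed.

After fixing notation, we state the theorem in Section 2. Sections 3 and 4 contain its complete proof. Section 5 derives the versions that [1] phrases in terms of tensors, and Section 6 works through a binary example.

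### 1.1. Notation

We write $\mathbf a_r$ for column $r$ of $\mathbf A$, $\mathbf e_r$ for the $r$-th unit vector, and $\omega(\mathbf d)$ for the number of nonzero entries of $\mathbf d$. Submatrices are written as in Matlab. The symbols $\otimes$ and $\circ$ stand for the Kronecker and outer products, and a superscript $\otimes L$ for the $L$-th Kronecker power.

A *form* is a homogeneous polynomial. For a vector $\alpha$ of $R$ nonnegative integers with sum $L$, put $\mathbf d^\alpha=d_1^{\alpha_1}\cdots d_R^{\alpha_R}$ and $\alpha!=\alpha_1!\cdots\alpha_R!$. A sequence $(r_1,\dots,r_L)$ has *type* $\alpha$ if each $r$ occurs in it $\alpha_r$ times. We call $\alpha$ and $\mathbf d^\alpha$ *mixed* if all $\alpha_r<L$. The vector $\mathbf f(\mathbf d)$ lists the mixed monomials in a fixed order.

## 2. Review of the uniqueness condition

The constrained factorization (1) is called *unique* if every factorization $\mathbf X=\widehat{\mathbf A}\widehat{\mathbf S}^T$ with $\widehat R\le R$ terms and $\mathbf q(\widehat{\mathbf a}_r)=\mathbf 0$ for all $r$ satisfies

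$$\widehat R=R,\qquad\widehat{\mathbf A}=\mathbf A\boldsymbol\Pi\boldsymbol\Delta,\qquad\widehat{\mathbf S}=\mathbf S\boldsymbol\Pi\boldsymbol\Delta^{-1}$$

for a permutation matrix $\boldsymbol\Pi$ and a nonsingular diagonal matrix $\boldsymbol\Delta$.

Let $\mathbf A^{(+,n)}_\alpha$ be the $L\times L$ matrix obtained from rows $i_{1,n},\dots,i_{L,n}$ of $\mathbf A$ by taking $\alpha_r$ copies of column $r$. Define $\mathbf A^{(-,n)}_\alpha$ in the same way from rows $j_{1,n},\dots,j_{L,n}$. The matrix of [1, Eqs. (50)–(56)] has one column for each mixed $\alpha$, and its entries are

$$(\mathbf G_{\rm MEC})_{n,\alpha}=\frac{\operatorname{per}\mathbf A^{(+,n)}_\alpha-\operatorname{per}\mathbf A^{(-,n)}_\alpha}{\alpha!},\tag{3}$$

where $\operatorname{per}$ denotes the permanent.

Throughout, $L\ge2$ and $R\ge2$, since otherwise this matrix has no columns. Nothing is lost. For $R=1$, uniqueness holds trivially if $\mathbf X\neq\mathbf 0$ and fails otherwise. For $L=1$ and $R\ge2$, the constraints are linear and uniqueness fails.

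**Theorem 2.1** ([1, Theorems 4.5 and 5.6, Proposition 5.4]). *Let the columns of $\mathbf A$ in (1) be zeros of the forms (2), and suppose that*

$$\begin{cases}\mathbf S\text{ has full column rank,}\\ \mathbf G_{\rm MEC}\text{ has full column rank.}\end{cases}$$

*Then:*

*(i) $\mathbf A$ has full column rank and the factorization (1) is unique;*

*(ii) $\mathbf A$ and $\mathbf S$ can be computed from $\mathbf X$, up to column permutation and scaling, by solving linear equations and computing one EVD of an $R\times R$ matrix.*

As in the EVD methods for the CPD on which [1] relies, statement (ii) concerns exact data and allows a generic choice of auxiliary vectors. Condition (9) below makes this choice precise.

## 3. Identifiability condition via a coefficient matrix

In this section and the next, $q_1,\dots,q_N$ may be any forms of degree $L$ that vanish at the columns of $\mathbf A$.

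### 3.1. Construction of $\mathbf G$

The coefficient of $d_r^L$ in a form $g(\mathbf d)$ of degree $L$ is $g(\mathbf e_r)$. Hence

$$g\text{ is a linear combination of mixed monomials}\iff g(\mathbf e_1)=\cdots=g(\mathbf e_R)=0.\tag{4}$$

Applying this to the constraints identifies $\mathbf G_{\rm MEC}$ as a matrix of coefficients.

**Lemma 3.1.** *There is a unique matrix $\mathbf G$ such that*

$$\mathbf q(\mathbf A\mathbf d)=\mathbf G\,\mathbf f(\mathbf d)\qquad\text{for all }\mathbf d\in\mathbb C^R.\tag{5}$$

*For the forms (2), $\mathbf G=\mathbf G_{\rm MEC}$.*

*Proof.* Since $\mathbf q(\mathbf A\mathbf e_r)=\mathbf 0$, the first claim follows from (4). The coefficient of $\mathbf d^\alpha$ in $\prod_{l=1}^L\sum_{r=1}^R a_{i_{l,n},r}\,d_r$ is the sum of $\prod_l a_{i_{l,n},r_l}$ over the sequences $(r_1,\dots,r_L)$ of type $\alpha$. The permanent of $\mathbf A_\alpha^{(+,n)}$ is the same sum with each sequence counted $\alpha!$ times. The second monomial in (2) is treated alike, which gives (3). □

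### 3.2. Uniqueness from the rank of $\mathbf G$

By Lemma 3.1, the following theorem contains Theorem 2.1(i).

**Theorem 3.2.** *Let the columns of $\mathbf A$ in (1) be zeros of forms $q_1,\dots,q_N$ of degree $L$, and suppose that*

$$\begin{cases}\mathbf S\text{ has full column rank,}\\ \mathbf G\text{ has full column rank.}\end{cases}\tag{6}$$

*Then $\mathbf A$ has full column rank and the factorization (1) is unique.*

*Proof.* If $\mathbf q(\mathbf A\mathbf d)=\mathbf 0$, then $\mathbf f(\mathbf d)=\mathbf 0$ by (5), so $d_r^{L-1}d_s=0$ for all $r\ne s$. Thus

$$\mathbf q(\mathbf A\mathbf d)=\mathbf 0\ \Longrightarrow\ \omega(\mathbf d)\le1.\tag{7}$$

Suppose that $\mathbf A\mathbf d=\mathbf 0$ with $d_r\neq0$, and take $s\ne r$ and $t\ne-d_s$. Then $\omega(\mathbf d+t\mathbf e_s)\ge2$, while $\mathbf q(\mathbf A(\mathbf d+t\mathbf e_s))=t^L\mathbf q(\mathbf a_s)=\mathbf 0$. This contradicts (7). So $\mathbf A$ has full column rank. Since $\mathbf S$ does too, $\operatorname{range}(\mathbf X)=\operatorname{range}(\mathbf A)$ has dimension $R$.

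Now let $\mathbf X=\widehat{\mathbf A}\widehat{\mathbf S}^T$ be a constrained factorization with $\widehat R\le R$ terms. The range of $\widehat{\mathbf A}$ contains that of $\mathbf X$, so $\widehat R=R$ and $\widehat{\mathbf A}=\mathbf A\mathbf T$ with $\mathbf T$ nonsingular. By (7), each column of $\mathbf T$ has only one nonzero entry, so $\mathbf T=\boldsymbol\Pi\boldsymbol\Delta$. Cancelling $\mathbf A$ in $\mathbf A\mathbf S^T=\mathbf A\mathbf T\widehat{\mathbf S}^T$ gives $\widehat{\mathbf S}=\mathbf S\boldsymbol\Pi\boldsymbol\Delta^{-1}$. □

## 4. Algorithm based on a single linear system

Assume (6), and let $\mathbf U$ consist of $R$ linearly independent columns of $\mathbf X$. Then

$$\mathbf A=\mathbf U\mathbf W\tag{8}$$

for a nonsingular matrix $\mathbf W$, which is what we have to find. Choose $\mathbf u,\mathbf v\in\mathbb C^R$ such that

$$\mathbf v^T\mathbf w_r\neq0\ \text{ for all }r,\qquad\text{the numbers }\lambda_r=\frac{\mathbf u^T\mathbf w_r}{\mathbf v^T\mathbf w_r}\text{ are distinct.}\tag{9}$$

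Since $\mathbf W$ is nonsingular, this holds for all $(\mathbf u,\mathbf v)$ outside the zero set of a nonzero polynomial. We look for matrices $\mathbf M\in\mathbb C^{R\times R}$ and $\mathbf C\in\mathbb C^{R\times N}$ such that

$$(\mathbf v^T\mathbf y)^{L-2}\left[(\mathbf v^T\mathbf y)\,\mathbf M\mathbf y-(\mathbf u^T\mathbf y)\,\mathbf y\right]=\mathbf C\,\mathbf q(\mathbf U\mathbf y)\qquad\text{for all }\mathbf y\in\mathbb C^R.\tag{10}$$

Comparing coefficients in $\mathbf y$ turns (10) into a linear system for $(\mathbf M,\mathbf C)$ that involves only known quantities.

**Theorem 4.1.** *Under conditions (6) and (9), the system (10) has a solution, and every solution satisfies*

$$\mathbf M=\mathbf W\operatorname{Diag}(\lambda_1,\dots,\lambda_R)\,\mathbf W^{-1}.$$

*Proof.* Fix $\mathbf M$ and denote the left-hand side of (10) by $\mathbf g(\mathbf y)$. Its entries are forms of degree $L$. By (5) and (8), the substitution $\mathbf y=\mathbf W\mathbf d$ turns (10) into

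$$\mathbf g(\mathbf W\mathbf d)=\mathbf C\mathbf G\,\mathbf f(\mathbf d).$$

Since $\mathbf G$ has a left inverse, $\mathbf C\mathbf G$ can be any matrix of its size. By (4), a suitable $\mathbf C$ therefore exists if and only if $\mathbf g(\mathbf w_r)=\mathbf 0$ for all $r$. By (9), this says that $\mathbf M\mathbf w_r=\lambda_r\mathbf w_r$ for all $r$. □

The eigenvalues of $\mathbf M$ are distinct, so its eigenvectors are the columns of $\mathbf W$, up to order and scaling. This gives Algorithm 1 and completes the proof of Theorem 2.1.

---

**Algorithm 1.** Computation of (1) under condition (6).

1. Collect $R=\operatorname{rank}(\mathbf X)$ linearly independent columns of $\mathbf X$ in $\mathbf U$.
2. Choose generic $\mathbf u,\mathbf v$ and solve the linear system (10).
3. Let $\mathbf W$ be an eigenvector matrix of $\mathbf M$.
4. Set $\mathbf A=\mathbf U\mathbf W$ and solve $\mathbf A\mathbf S^T=\mathbf X$ for $\mathbf S$.

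---

## 5. Links with the tensor formulations

We return to the forms (2). The theorem also appears in [1] in terms of a coupled Block Term Decomposition (BTD) and in terms of null spaces. These versions were not needed above. We now derive them, with their additional conclusions.

### 5.1. Coupled BTD formulation

Following [1, Eq. (36)], let $\mathbf E_n(\mathbf x)$ be the $L\times L$ matrix with diagonal $x_{i_{1,n}},\dots,x_{i_{L,n}}$, subdiagonal $x_{j_{2,n}},\dots,x_{j_{L,n}}$, entry $(-1)^Lx_{j_{1,n}}$ in position $(1,L)$, and zeros elsewhere. Only the identity and one $L$-cycle contribute to its determinant, so $\det\mathbf E_n(\mathbf x)=q_n(\mathbf x)$. As $\mathbf E_n$ is linear, the tensor with frontal slices $\mathbf E_n(\mathbf x_1),\dots,\mathbf E_n(\mathbf x_K)$ is

$$\mathcal X^{(n)}=\sum_{r=1}^R\mathbf E_n(\mathbf a_r)\circ\mathbf s_r,\qquad n\in\{1,\dots,N\}.\tag{11}$$

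A *coupled BTD* of these tensors is an expression $\mathcal X^{(n)}=\sum_r\widehat{\mathbf E}_{n,r}\circ\widehat{\mathbf s}_r$, valid for all $n$, in which $\widehat{\mathbf s}_r\ne\mathbf 0$ and $\max_n\operatorname{rank}(\widehat{\mathbf E}_{n,r})=L-1$ for each $r$. The least possible number of terms is the *coupled BTD rank*.

Each $\mathbf E_n(\mathbf a_r)$ is singular, so it equals $\mathbf Y_{n,r}\mathbf Z_{n,r}^T$ for some matrices with $L-1$ columns. Put $\mathbf Y_n=[\mathbf Y_{n,1},\dots,\mathbf Y_{n,R}]$ and $\mathbf Z_n=[\mathbf Z_{n,1},\dots,\mathbf Z_{n,R}]$. For a set $J$ of $L$ column indices, let $\alpha(J)$ count its elements in each of the $R$ blocks. Written entrywise, the matrix of [1, Eqs. (31)–(32)] is

$$(\mathbf G_{\rm BTD})_{n,\alpha}=\sum_{J:\ \alpha(J)=\alpha}\det\mathbf Y_n(:,J)\,\det\mathbf Z_n(:,J),\qquad\alpha\text{ mixed}.$$

Together with Theorem 3.2, the next proposition gives [1, Theorem 3.2 and Proposition 4.8].

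**Proposition 5.1.** *We have $\mathbf G_{\rm BTD}=\mathbf G$. If (6) holds, then the coupled BTD rank is $R$, and (11) is the only coupled BTD with $R$ terms, up to the order of the terms and scaling within them.*

*Proof.* The Cauchy–Binet formula gives

$$q_n(\mathbf A\mathbf d)=\det\Big(\sum_rd_r\mathbf Y_{n,r}\mathbf Z_{n,r}^T\Big)=\sum_J\det\mathbf Y_n(:,J)\,\det\mathbf Z_n(:,J)\,\mathbf d^{\alpha(J)}.$$

Comparison with (5) yields $\mathbf G_{\rm BTD}=\mathbf G$.

Assume (6). Suppose that, for some $r$, every $\mathbf E_n(\mathbf a_r)$ has rank at most $L-2$, and take $s\ne r$. All cofactors of $\mathbf E_n(\mathbf a_r)$ vanish, so $\det(\mathbf E_n(\mathbf a_r)+t\mathbf E_n(\mathbf a_s))$ has no linear term in $t$. The column of $\mathbf G$ belonging to $d_r^{L-1}d_s$ is then zero, a contradiction. Hence (11) is a coupled BTD.

Stack the entries of $\mathbf E_1(\mathbf a_r),\dots,\mathbf E_N(\mathbf a_r)$ into a vector $\mathbf a_r'$, and let $q_n'$ be the determinant of the $n$-th block of such a vector. Then $\mathbf q'(\mathbf A'\mathbf d)=\mathbf q(\mathbf A\mathbf d)$, so $\mathbf A'$ and $\mathbf q'$ have the same coefficient matrix $\mathbf G$. Every coupled BTD is a factorization of $\mathbf A'\mathbf S^T$ subject to $\mathbf q'$. Theorem 3.2 now gives both remaining claims. □

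### 5.2. Null space formulation

For $\mathbf B\in\mathbb C^{I\times R}$, let $\boldsymbol\Phi(\mathbf B)\in\mathbb C^{N\times R^L}$ have $n$-th row

$$\mathbf B(i_{1,n},:)\otimes\cdots\otimes\mathbf B(i_{L,n},:)-\mathbf B(j_{1,n},:)\otimes\cdots\otimes\mathbf B(j_{L,n},:).$$

Let $\mathbf A=\mathbf U\mathbf W$ with $\mathbf W$ nonsingular, and put $\boldsymbol\Psi=\boldsymbol\Phi(\mathbf A)$ and $\mathbf P=\boldsymbol\Phi(\mathbf U)$. These are the matrices of [1, Eqs. (92) and (106)]. There the data are first reduced to $K=R$, so that $\mathbf U=\mathbf X$ and $\mathbf W=\mathbf S^{-T}$. The mixed product rule gives

$$\boldsymbol\Psi\,\mathbf d^{\otimes L}=\mathbf q(\mathbf A\mathbf d),\qquad\boldsymbol\Psi=\mathbf P\,\mathbf W^{\otimes L}.\tag{12}$$

Let $\pi\subseteq\mathbb C^{R^L}$ be the space of vectorized symmetric tensors. In [1, Theorems 5.3 and 5.6], the rank condition on $\mathbf G$ is replaced by $\dim(\ker\boldsymbol\Psi\cap\pi)=R$ and by $\dim(\ker\mathbf P\cap\pi)=R$, respectively. The next proposition shows that the three conditions agree. It also gives the reduction to a CPD asserted in [1, Theorem 5.6].

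**Proposition 5.2.** *We have*

$$\dim(\ker\boldsymbol\Psi\cap\pi)=\dim(\ker\mathbf P\cap\pi)=R+\dim\ker\mathbf G.$$

*If this number is $R$, then every matrix $\mathbf Q$ whose columns are a basis of $\ker\mathbf P\cap\pi$ has the form*

$$\mathbf Q=[\mathbf w_1^{\otimes L},\dots,\mathbf w_R^{\otimes L}]\,\mathbf F^T\tag{13}$$

*with $\mathbf F$ nonsingular. This is an unfolded CPD of a tensor of order $L+1$ and rank $R$. Given $\mathbf u,\mathbf v$ satisfying (9), it can be computed from $\mathbf Q$ through one EVD.*

*Proof.* Write $\mathbf d^{\otimes L}=\sum_\alpha\mathbf d^\alpha\mathbf t_\alpha$, where $\mathbf t_\alpha$ is the indicator vector of the sequences of type $\alpha$. The $\mathbf t_\alpha$ form a basis of $\pi$. By (5) and (12), $\boldsymbol\Psi$ sends those with mixed $\alpha$ to the columns of $\mathbf G$. It sends the remaining $R$ basis vectors, namely the $\mathbf e_r^{\otimes L}$, to zero. Hence $\dim(\ker\boldsymbol\Psi\cap\pi)=R+\dim\ker\mathbf G$.

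The matrix $\mathbf W^{\otimes L}$ maps $\pi$ bijectively to itself. By (12), it carries $\ker\boldsymbol\Psi\cap\pi$ onto $\ker\mathbf P\cap\pi$, so the two dimensions agree. If they equal $R$, the images $\mathbf w_r^{\otimes L}$ of the $\mathbf e_r^{\otimes L}$ form a basis of $\ker\mathbf P\cap\pi$. This proves (13). The matrix $\mathbf Q$ has rank $R$, so the tensor has no decomposition with fewer terms.

Finally, for $\mathbf z\in\mathbb C^R$ put

$$\mathbf Q_{\mathbf z}=\big(\mathbf z^T\otimes(\mathbf v^T)^{\otimes(L-2)}\otimes\mathbf I_R\big)\mathbf Q=\mathbf W\operatorname{Diag}\big((\mathbf z^T\mathbf w_r)(\mathbf v^T\mathbf w_r)^{L-2}\big)_{r=1}^R\,\mathbf F^T.$$

Then $\mathbf Q_{\mathbf u}\mathbf Q_{\mathbf v}^{-1}=\mathbf W\operatorname{Diag}(\lambda_1,\dots,\lambda_R)\mathbf W^{-1}$. Its EVD gives $\mathbf W$, after which (13) is a linear system for $\mathbf F$. □

The last step is the classical EVD method for the CPD [10]. It arrives at the same matrix $\mathbf M$ that (10) gives without forming a tensor.

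## 6. Application: binary matrix factorization

To illustrate the proof, take

$$\mathbf X=\begin{bmatrix}1&1\\0&1\\1&2\end{bmatrix}=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix}\begin{bmatrix}1&1\\0&1\end{bmatrix}=\mathbf A\mathbf S^T.$$

As in [1, Section 6.2.2], let $q_1,q_2,q_3$ be the cubics $x_i^2x_j-x_ix_j^2$ for $(i,j)=(1,2),(1,3),(2,3)$. Substituting $\mathbf A\mathbf d=[d_1,\ d_2,\ d_1+d_2]^T$ gives

$$\mathbf q(\mathbf A\mathbf d)=\begin{bmatrix}1&-1\\-1&-1\\-1&-1\end{bmatrix}\begin{bmatrix}d_1^2d_2\\d_1d_2^2\end{bmatrix}.$$

So (6) holds and the factorization is unique.

To recover it from $\mathbf X$, take $\mathbf U=\mathbf X$, $\mathbf v=\mathbf e_1$ and $\mathbf u=\mathbf e_2$. Since $q_1(\mathbf X\mathbf y)=y_1y_2(y_1+y_2)$, the system (10) is solved by

$$\mathbf M=\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad\mathbf C=\begin{bmatrix}0&0&0\\-1&0&0\end{bmatrix}.$$

The eigenvectors of $\mathbf M$ are $[1,0]^T$ and $[-1,1]^T$, and $\mathbf X$ maps them to the two columns of $\mathbf A$.

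## 7. Conclusion

The matrix in the uniqueness condition of [1] is the coefficient matrix of $\mathbf q(\mathbf A\mathbf d)$. When it has full column rank, the constraints span all mixed monomials. If $\mathbf S$ also has full column rank, this shows directly that the only admissible vectors in the range of $\mathbf X$ are the multiples of the columns of $\mathbf A$. It also shows that, for generic auxiliary vectors, one linear system and one EVD recover these columns. Both arguments apply to arbitrary homogeneous constraints of a common degree $L\ge2$.

## References

[1] M. Sørensen, L. De Lathauwer, N. D. Sidiropoulos, Bilinear factorizations subject to monomial equality constraints via tensor decompositions, Linear Algebra Appl. 621 (2021) 296–333.

[2] J. B. Kruskal, Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics, Linear Algebra Appl. 18 (1977) 95–138.

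[3] N. Johnston, B. Lovitz, A. Vijayaraghavan, Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond, in: Proc. FOCS, 2023. arXiv:2212.03851; numbering as in the version dated May 9, 2023.

[4] L. De Lathauwer, A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization, SIAM J. Matrix Anal. Appl. 28 (3) (2006) 642–666.

[5] J. Dastidar, T. Weicht, A. S. Wein, Improving the threshold for finding rank-1 matrices in a subspace, arXiv:2504.17947, 2025.

[6] T. Jiang, N. D. Sidiropoulos, Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints, IEEE Trans. Signal Process. 52 (9) (2004) 2625–2636.

[7] N. D. Sidiropoulos, L. De Lathauwer, X. Fu, K. Huang, E. E. Papalexakis, C. Faloutsos, Tensor decomposition for signal processing and machine learning, IEEE Trans. Signal Process. 65 (13) (2017) 3551–3582.

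[8] W. Auzinger, H. J. Stetter, An elimination algorithm for the computation of all zeros of a system of multivariate polynomial equations, in: Numerical Mathematics Singapore 1988, Birkhäuser, 1988, pp. 11–30.

[9] S. Telen, N. Vannieuwenhoven, A normal form algorithm for tensor rank decomposition, arXiv:2103.07411, 2021.

[10] S. E. Leurgans, R. T. Ross, R. B. Abel, A decomposition for three-way arrays, SIAM J. Matrix Anal. Appl. 14 (1993) 1064–1083.
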